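# Subband Estimating Equations for Stationary Gaussian Processes on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Anitescu, Chen and Stein estimate the covariance parameters of a Gaussian process without solving linear systems with the covariance matrix. They prove that the Godambe information of their equations is at least $\kappa^{-2}$ times the Fisher information, where $\kappa$ is the condition number. For stationary processes on a $d$-dimensional grid, we modify their equations so that the condition number no longer enters the efficiency bound. On a cube of $n$ sites, the new equations are exactly unbiased and carry at least a fraction $1-\epsilon$ of the Fisher information of a concentric cube whose side is shorter by at most a fraction $\beta$. For fixed $\epsilon$, $\beta$, $d$ and number of parameters, one evaluation costs $O(n\log n+n\log^{2d}(2\kappa))$ operations, and only matrices of order $O(\log^d(2\kappa))$ are factored. The bound is nonasymptotic and needs no regularity of the spectral measure. It does need known bounds on the extreme eigenvalues and a side length of at least a constant times $\log(2\kappa)$. We show that the boundary strip cannot always be dropped from the comparison, and we give two conditions under which it is negligible.

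## 1 Introduction

Fitting a Gaussian process usually means estimating $\boldsymbol\theta\in\mathbb R^p$ from one observation $\boldsymbol y\sim N(\mathbf 0,K(\boldsymbol\theta))$ of length $n$. With $K_i=\partial K/\partial\theta_i$, the score equations and the Fisher information are

$$\boldsymbol y^TK^{-1}K_iK^{-1}\boldsymbol y-\operatorname{tr}(K^{-1}K_i)=0,\qquad \mathcal I_{ij}=\tfrac12\operatorname{tr}(K^{-1}K_iK^{-1}K_j).$$

Both involve $K^{-1}$, and a dense factorization takes $O(n^3)$ operations. A cheaper unbiased system $\boldsymbol g(\boldsymbol\theta)=\mathbf 0$ is judged by its Godambe information

$$\mathcal E=\mathcal J^T\Gamma^{-1}\mathcal J,\qquad \mathcal J=-\mathbb E[\nabla\boldsymbol g],\qquad \Gamma=\operatorname{cov}(\boldsymbol g),$$

which is at most $\mathcal I$ in regular models (Bhapkar, 1972).

Anitescu, Chen and Stein (2017), henceforth ACS, take $\boldsymbol g$ to be the gradient of

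$$h_0(\boldsymbol\theta)=\boldsymbol y^TK\boldsymbol y-\tfrac12\operatorname{tr}(K^2).\tag{1}$$

For a stationary process on a grid, their main large-scale application, this costs $O(n\log n)$. Their main theorem is

$$\mathcal E\succeq\operatorname{cond}(K)^{-2}\,\mathcal I.\tag{2}$$

A condition number of 100 thus leaves a guaranteed efficiency of $10^{-4}$. For the equations derived from (1), the bound is sharp up to a factor of 4 (§4.1). A substantially better bound therefore requires different equations.

Later work on (1) has concentrated on asymptotics. Keshavarz *et al.* (2016) proved consistency and asymptotic normality on increasing domains. Keshavarz *et al.* (2019) proved root-$n$ consistency of a local version for preconditioned Matérn data on a fixed domain.

Other methods come close to full efficiency, but they need either iterative solves or special structure. Stochastic score equations (Stein *et al.*, 2013) use solves with $K$, for which the general iteration bound grows like $\operatorname{cond}(K)^{1/2}$. Difference filters bound the condition number for certain spectral densities (Stein *et al.*, 2012). Tapered and debiased Whittle likelihoods (Dahlhaus and Künsch, 1987; Guillaumin *et al.*, 2022) cost $O(n\log n)$, and their theory is asymptotic and restricts the spectral density. Vecchia approximations with polylogarithmic conditioning sets are asymptotically equivalent to the likelihood for Green's functions of elliptic operators with boundary conditioning (Kang *et al.*, 2024). In one dimension there are superfast Toeplitz solvers (Ammar and Gragg, 1988) and very accurate likelihoods for piecewise smooth spectra (Geoga, 2024), so our interest is mainly in $d\ge2$.

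We add to (1) a composite likelihood of the outputs of a fixed filter bank. For every smoothly parameterized stationary model on a grid, the resulting equations nearly attain the Fisher information of the data away from a thin boundary strip. The condition number affects the cost only through its logarithm. We know of no earlier guarantee of this kind for $d\ge2$.

The ingredients are classical. Treating a frequency band as a small vector of tapered coefficients goes back to Thomson (1982), and spectral estimation from subbands was studied by Rao and Pearlman (1996). We use modulated filter banks (Vaidyanathan, 1993), the generalized Jackson kernel (DeVore and Lorentz, 1993) and composite likelihood (Varin *et al.*, 2011). As in the debiased Whittle method, unbiasedness comes from using exact finite-sample covariances. Our contribution is the information inequality and a construction for which it holds.

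In §2 we define the equations and state the inequality. Their cost is analyzed in §3, and §4 works out three examples. The proofs are in the appendices.

## 2 Estimating Equations

Let $D\subset\{1,\dots,N\}^d$ have $n$ elements, and let $K=[k(x-x';\boldsymbol\theta)]_{x,x'\in D}$. Here $k(\cdot\,;\boldsymbol\theta)$ is a real covariance function on $\mathbb Z^d$, twice continuously differentiable in $\boldsymbol\theta$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

Fix eigenvalue bounds $0<\lambda_-\le\lambda_+$ and put $\kappa=\lambda_+/\lambda_-$. Fix also a tolerance $\epsilon\in(0,1)$ and an integer sampling step $s\ge1$. Set

$$q=\Big\lceil\frac{48d}{\epsilon}\Big\rceil,\quad \gamma=\frac{\epsilon^2}{1600\kappa},\quad r=\Big\lceil\log_3\frac{8d}{\gamma^2}\Big\rceil,\quad R=qs,\quad \sigma=\frac{2\pi}R,\quad w=rR.\tag{3}$$

Write $D_j=\{x:x+\{-j,\dots,j\}^d\subset D\}$. The *sampling sites* are $L=D_w\cap s\mathbb Z^d$. The *interior* is $D^\circ=D_{4w}$, which we assume is nonempty. Let $\mathcal I^\circ$ be the Fisher information of the observations in $D^\circ$.

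**The filter bank.** Let $\mu$ be the uniform probability measure on the torus $(\mathbb R/2\pi\mathbb Z)^d$, and let $\hat v(\omega)=\sum_xv(x)e^{-\mathrm i\omega\cdot x}$. Vectors indexed by subsets of $\mathbb Z^d$ are extended by zero. For a trigonometric polynomial $\chi$, let $T_\chi$ be the convolution defined by $\widehat{T_\chi v}=\chi\hat v$. Define

$$\varphi(\omega)=\text{const}\cdot\prod_{j=1}^d\left(\frac{\sin(R\omega_j/2)}{R\sin(\omega_j/2)}\right)^{2r},\qquad\int\varphi\,d\mu=1.$$

For $l\in\{0,\dots,R-1\}^d$ and $j\in\{0,1,3\}$, let $Q_l^j$ be the cube $\sigma l+\sigma[j,q-j)^d$ on the torus. The $l$th filter is

$$\chi_l(\omega)=\int_{Q_l^1}\varphi(\omega-\xi)\,d\mu(\xi).\tag{4}$$

Its degree in each variable is at most $r(R-1)<w$. Hence $H_lc=s^{d/2}T_{\chi_l}c$ defines a matrix $H_l:\mathbb C^L\to\mathbb C^D$, which does not depend on $\boldsymbol\theta$. The $l$th subband and its regularized covariance matrix are

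$$\boldsymbol z_l=H_l^*\boldsymbol y,\qquad S_l=H_l^*KH_l+\gamma\lambda_+I.$$

**The equations.** Choose $\tau\in[0,1]$ and put $t=\tau(1-\epsilon/4)$. We maximize

$$h(\boldsymbol\theta)=\frac{1-t}{2\lambda_+^2}\,h_0(\boldsymbol\theta)-\frac{t}{2q^d}\sum_l\Big\{\log\det S_l+\boldsymbol z_l^*S_l^{-1}\boldsymbol z_l+\gamma\lambda_+\operatorname{tr}(S_l^{-1})\Big\}.\tag{5}$$

Differentiation gives the estimating equations

$$g_i(\boldsymbol\theta)=\tfrac12\{\boldsymbol y^TW_i\boldsymbol y-\operatorname{tr}(W_iK)\}=0,\qquad i=1,\dots,p,\tag{6}$$

where

$$W_i=\frac{1-t}{\lambda_+^2}K_i+\frac t{q^d}\sum_lH_lS_l^{-1}(H_l^*K_iH_l)S_l^{-1}H_l^*.$$

They are unbiased at every $\boldsymbol\theta$. Our main result bounds their information.

**Theorem 1.** *In the stationary grid model above, let $\boldsymbol\theta$ be any point at which the eigenvalues of $K$ lie in $[\lambda_-,\lambda_+]$ and $K_1,\dots,K_p$ are linearly independent. Then the equations* (6) *satisfy*

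$$\mathcal E\succeq\mathcal J\succeq\tau(1-\epsilon)\,\mathcal I^\circ+\frac{1-\tau}{\kappa^2}\,\mathcal I.$$

*In particular, $\mathcal E\succeq(1-\epsilon)\mathcal I^\circ$ when $\tau=1$.*

*Proof.* See Appendix B. □

When $\tau=0$ and $\lambda_\pm$ are the extreme eigenvalues, we recover the ACS equations and the bound (2). When $\tau=1$, the condition number drops out of the bound. The spectral measure may have zeros, poles, jumps or atoms, and no relation between $K_i$ and $K$ is assumed.

**Comparison with the full data.** For the cube $D=\{1,\dots,N\}^d$ and $\beta\in(0,1)$, suppose that $N\ge8qr/\beta$ and take

$$s=\lfloor\beta N/(8qr)\rfloor.\tag{7}$$

Then $D^\circ$ is a cube of side $N-8w\ge(1-\beta)N$, and $|D\setminus D^\circ|\le d\beta n$.

The strip $D\setminus D^\circ$ matters little when the information is spread over many directions. To quantify this, put

$$B_u=K^{-1/2}\Big(\sum_iu_iK_i\Big)K^{-1/2},\qquad \nu=\min_{u\ne0}\frac{\|B_u\|_F^2}{\|B_u\|^2}.$$

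**Corollary 1.** *Under the assumptions of Theorem 1 with $\tau=1$,*

$$\mathcal E\succeq(1-\epsilon)\Big(1-\frac{2|D\setminus D^\circ|}{\nu}\Big)\mathcal I.$$

For a fixed model, polynomial bounds alone make the strip negligible at almost all grid sizes.

**Corollary 2.** *Fix a stationary model on $\mathbb Z^d$ and a value of $\boldsymbol\theta$, and observe it on $D=\{1,\dots,N\}^d$. Suppose that $\mathcal I$ is nonsingular for some $N$. Suppose also that, for a constant $C$, we have $|\partial k(x)/\partial\theta_i|\le C(1+|x|)^C$ for all $x$ and $i$, and $\lambda_{\min}(K)\ge N^{-C}$ for all large $N$. Take $\lambda_-=N^{-C}$, $\lambda_+=N^{d+1}$, $\tau=1$, $\epsilon=\beta=1/\log^2N$ and $s$ as in* (7). *Then, as $M\to\infty$, all but $O(M/\sqrt{\log M})$ of the sizes $N\in(M,2M]$ satisfy*

$$\mathcal E\succeq\big(1-2/\sqrt{\log M}\big)\,\mathcal I.$$

Both corollaries are proved in Appendix C.

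## 3 Computational Considerations

No linear system with $K$ appears in (5) or (6). Unlike ACS, we do factor some matrices, namely the $S_l$. Their order is at most $b=\lceil N/s\rceil^d$.

**Computational Complexity.** We count arithmetic operations and evaluations of $k$ and its first derivatives, with $d$ and $p$ fixed.

**Theorem 2.** *The objective* (5), *its gradient* (6) *and the matrix $\mathcal J$ can be computed exactly and deterministically in $O\big(\epsilon^{-d}N^d(\log N+b^2)\big)$ operations. On a cube with the choice* (7),

$$b=O\Big(\big\{\log(2\kappa/\epsilon)/(\epsilon\beta)\big\}^d\Big).$$

*Proof.* See Appendix A. □

For fixed $\epsilon$ and $\beta$, the cost on a cube is $O(n\log n+n\log^{2d}(2\kappa))$. When $\kappa$ is bounded, which is the regime of (2), this is the same order as for the ACS equations. When $\kappa$ is polynomial in $n$, the cost is $n\log^{O(1)}n$, even for the choices in Corollary 2. Crude eigenvalue bounds are therefore enough. If $N<8qr/\beta$, so that (7) is unavailable, the exact likelihood can be computed within the same cost bound.

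**Standard Errors.** For the ACS equations, $\Gamma$ involves traces of products of four Toeplitz matrices, which they approximate by random probing. Theorem 1 gives a deterministic alternative for (6). With $\tau=1$,

$$\mathcal E^{-1}\preceq\mathcal J^{-1}\preceq(1-\epsilon)^{-1}(\mathcal I^\circ)^{-1}$$

whenever $\mathcal I^\circ$ is nonsingular. Thus $\mathcal J^{-1}$ is a computable upper bound on the sandwich matrix, and it enjoys the same efficiency guarantee.

**Optimization.** An attraction of (1) is that the equations come from an objective function, and (5) keeps this property. Suppose the true parameter is $\boldsymbol\theta_0$. The $l$th summand in (5) has expectation

$$\log\det S_l(\boldsymbol\theta)+\operatorname{tr}\{S_l(\boldsymbol\theta)^{-1}S_l(\boldsymbol\theta_0)\},$$

which is smallest at $\boldsymbol\theta_0$. Also, $\mathbb Eh_0=\text{const}-\frac12\|K(\boldsymbol\theta)-K(\boldsymbol\theta_0)\|_F^2$. Since $t<1$, the maximizers of $\mathbb Eh$ are exactly the points with $K(\boldsymbol\theta)=K(\boldsymbol\theta_0)$.

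## 4 Examples

All three examples are analytical.

- In §4.1 the ACS equations lose a factor of order $\kappa^2$, while the new equations do not.
- In §4.2 the new equations have efficiency tending to one for the power-law model studied by ACS.
- In §4.3 we show that $\mathcal I^\circ$ cannot be replaced by $\mathcal I$ in Theorem 1.

### 4.1 Example with a Scale Parameter

Let $K=\theta K_0$. Then $\mathcal I=n/(2\theta^2)$, and the efficiency of the ACS equations is $\{\operatorname{tr}(K^2)\}^2/\{n\operatorname{tr}(K^4)\}$.

Take $d=1$. Let the spectral density $f$ of $K_0$ equal $\kappa$ on a symmetric arc of $\mu$-measure $1/(1+\kappa^2)$ and equal 1 elsewhere. By the Szegő limit theorem (Grenander and Szegő, 1958), $n^{-1}\operatorname{tr}(K_0^j)\to\int f^jd\mu$ for each $j$, and $\operatorname{cond}(K)\to\kappa$. The efficiency therefore tends to

$$\frac{(\int f^2d\mu)^2}{\int f^4d\mu}=\frac{4\kappa^2}{(1+\kappa^2)^2}<\frac4{\kappa^2},$$

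the Kantorovich constant familiar from least squares theory.

For (6) with $\tau=1$ and the choice (7), we have $\mathcal I^\circ=|D^\circ|/(2\theta^2)$. The efficiency is thus at least $(1-\epsilon)(1-\beta)^d$, for this or any other stationary $K_0$.

### 4.2 Example with the Power-Law Kernel

Consider the two-dimensional power-law kernel with known exponent $\alpha\in(0,2)$ and unknown length scales $\theta_1,\theta_2$. Filter it once with the five-point Laplacian, and let the filtered data fill an $N\times N$ grid. Up to a factor free of $\boldsymbol\theta$, the spectral density is

$$f(\omega)=\theta_1\theta_2\Big(\sin^2\frac{\omega_1}2+\sin^2\frac{\omega_2}2\Big)^2\sum_{j\in\mathbb Z^2}\big\{\theta_1^2(\omega_1+2\pi j_1)^2+\theta_2^2(\omega_2+2\pi j_2)^2\big\}^{-1-\alpha/2}.$$

Since $f\asymp|\omega|^{2-\alpha}$ on $[-\pi,\pi]^2$, the norm of $K$ is bounded but its condition number diverges. The factor in (2) therefore tends to zero.

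A unit vector $v$ has $|\hat v|^2\le n$, so at least half of $\int|\hat v|^2d\mu$ comes from $|\omega|\ge1/N$. Hence $\lambda_{\min}(K)\ge cN^{\alpha-2}$, and $\kappa$ can be taken polynomial in $n$.

The functions $\theta_i\,\partial\log f/\partial\theta_i$ take values in $[-1-\alpha,1]$, so $\|B_u\|\le C|u|$. As $\omega\to0$ along the two axes, this pair of functions tends to $(-1-\alpha,1)$ and to $(1,-1-\alpha)$. The two derivatives of $f$ are thus linearly independent in $L^2(\mu)$. Moreover,

$$\frac{\|K\|^2\|B_u\|_F^2}{n}\ge\frac1n\Big\|\sum_iu_iK_i\Big\|_F^2\longrightarrow\int\Big(\sum_iu_i\frac{\partial f}{\partial\theta_i}\Big)^2d\mu.$$

It follows that $\nu\ge cn$ for large $n$. With $\epsilon=\beta=1/\log n$, Corollary 1 and Theorem 2 give $\mathcal E\succeq\{1-O(1/\log n)\}\mathcal I$ at cost $n\log^{O(1)}n$, for every large grid.

### 4.3 Example with Information Concentrated at the Boundary

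Take $d=1$, $D=\{1,\dots,N\}$ and

$$k(x;\theta)=N\cdot1\{x\in(N-1)\mathbb Z\}+\theta\cdot1\{x=0\},$$

at $\theta=1$. Because $y_1-y_N\sim N(0,2\theta)$, we have $\mathcal I\ge1/2$.

The filters have degree less than $w$, so no subband involves $y_1$ or $y_N$. Hence $W=\operatorname{Re}W_1$ is the direct sum of a multiple of the identity on $\{1,N\}$ and a matrix on the other sites. On those other sites $K=(N+1)I$, and they are independent of $y_1$ and $y_N$. Computing the two blocks gives $\operatorname{tr}(WKWK)\ge N^2\|W\|_F^2$. Therefore

$$\mathcal E=\frac{(\operatorname{tr}W)^2}{2\operatorname{tr}(WKWK)}\le\frac1{2N}\le\frac{\mathcal I}N.$$

## 5 Conclusions

For stationary processes on a grid, the loss of $\kappa^2$ in the ACS theorem can be avoided without solving any system with the covariance matrix. Adding a subband term to their objective gives unbiased equations that carry a fraction $1-\epsilon$ of the Fisher information of the interior data. The cost is near-linear in the grid size and polylogarithmic in the condition number.

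The result has several limitations. It needs stationarity and a grid, whereas (2) holds for every covariance matrix, and scattered missing values can leave the interior empty. Comparison with the full Fisher information needs a further condition, such as those in Corollaries 1 and 2. Like (2), the theorem concerns information matrices and does not establish a limit distribution for the estimator. The objective need not be concave, even when $K$ is linear in $\boldsymbol\theta$. Finally, the constants in (3) were chosen to simplify the proof and are too large for practical use. We have not tested smaller values numerically.

# Appendices

## A Near-Linear-Time Algorithm and Proof of Theorem 2

Let $c_1$ be the array with $\hat c_1=\chi_0$, and let $c_2=c_1*c_1$. Both are tensor products of one-dimensional arrays. These are obtained by fast Fourier transforms (FFTs) from the Jackson kernel and the Fourier coefficients of an interval.

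Since $\chi_l(\omega)=\chi_0(\omega-\sigma l)$, we have, for $x,x'\in L$,

$$\boldsymbol z_l(x)=s^{d/2}\sum_vc_1(v)\,y(x-v)\,e^{2\pi\mathrm i\,l\cdot v/R},$$

$$(H_l^*KH_l)_{xx'}=s^d\sum_vc_2(v)\,k(x-x'-v)\,e^{2\pi\mathrm i\,l\cdot v/R}.$$

The second formula also holds for $K_i$, with $\partial k/\partial\theta_i$ in place of $k$.

For a given $x$ or $x-x'$, add up the terms in each residue class of $v$ modulo $R$ and apply one FFT. This produces the values for all $l$ in $O(w^d+R^d\log R)$ operations. There are $O(b)$ sites and distinct differences. Since $w\le N$, we have $bs^d\le(2N)^d$ and $(qr)^d\le b$. The total for this stage is $O(N^db+q^dN^d\log N)$.

Dense linear algebra on the $R^d$ blocks costs $O(R^db^3)=O(q^dN^db^2)$. It gives the subband terms of $h$, of $\boldsymbol g$, and of

$$\mathcal J_{ij}=\frac{1-t}{2\lambda_+^2}\operatorname{tr}(K_iK_j)+\frac t{2q^d}\sum_l\operatorname{tr}\big(S_l^{-1}H_l^*K_iH_lS_l^{-1}H_l^*K_jH_l\big).\tag{8}$$

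Formula (8) is derived in Lemma 1 below.

The remaining terms are computed as in ACS. Each is a sum over $O(N^d)$ lags, weighted by the autocorrelation of $\boldsymbol y$ or of the indicator of $D$. These autocorrelations cost $O(N^d\log N)$. As $q=O(1/\epsilon)$, the first claim follows.

Under (7), $s\ge\beta N/(16qr)$, so $b\le(17qr/\beta)^d$. Since $r=O(\log(2\kappa/\epsilon))$, the second claim follows. □

## B Proof of Theorem 1

Fix $u\in\mathbb R^p$. Put $A=\sum_iu_iK_i$ and $W=\sum_iu_iW_i$, and define

$$B_l=S_l^{-1/2}H_l^*AH_lS_l^{-1/2},\qquad j_0=\frac{\|A\|_F^2}{2\lambda_+^2},\qquad j_1=\frac1{2q^d}\sum_l\|B_l\|_F^2,\qquad\delta=\frac{\gamma^2}2.$$

Let $F$ be the spectral measure of $k$. For finitely supported $v$, write $\|v\|_K^2=\int|\hat v|^2dF$, and let $|v|$ be the Euclidean norm. If $v$ is supported in $D$, then $\|v\|_K^2=v^*Kv$, so

$$\lambda_-|v|^2\le\|v\|_K^2\le\lambda_+|v|^2.\tag{9}$$

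We use two matrix inequalities:

$$\Big\|\sum_lX_l^*Z_l\Big\|_F^2\le\Big\|\sum_lX_l^*X_l\Big\|\sum_l\|Z_l\|_F^2,\tag{10}$$

$$\Big\|\sum_lX_l^*AY_l\Big\|_F^2\le\Big\|\sum_lX_l^*X_l\Big\|\,\Big\|\sum_lY_lY_l^*\Big\|\,\|A\|_F^2.\tag{11}$$

The first is $\|X^*Z\|_F\le\|X\|\|Z\|_F$ for stacked matrices. The second follows from it with $Z_l=AY_l$.

**Lemma 1.** *The matrix $\mathcal J$ is real, symmetric and given by* (8). *Moreover,*

$$u^T\mathcal Ju=(1-t)j_0+tj_1,\qquad u^T\Gamma u=\tfrac12\|K^{1/2}(\operatorname{Re}W)K^{1/2}\|_F^2.$$

*Proof.* Differentiate (6) and take expectations. The terms containing $\partial W_i/\partial\theta_j$ cancel, leaving $\mathcal J_{ij}=\frac12\operatorname{tr}(W_iK_j)$. This is (8). Each term in (8) can be written as the trace of a product of two Hermitian matrices, so $\mathcal J$ is real and symmetric, and the first identity follows.

Since $W$ is Hermitian and $\boldsymbol y$ is real, $\boldsymbol y^TW\boldsymbol y=\boldsymbol y^T(\operatorname{Re}W)\boldsymbol y$. The second identity is the variance formula for a Gaussian quadratic form. □

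We next collect the properties of the filters. Define $\psi_l$ by (4) with $Q_l^3$ in place of $Q_l^1$. For $m\in\{0,\dots,s-1\}^d$, write $\omega^m=\omega+2\pi m/s$.

**Lemma 2.** *The following hold at every $\omega$.*

(a) $0\le\psi_l\le\chi_l\le1$, $\ \sum_l\chi_l\le q^d$, *and* $\sum_l\psi_l=(q-6)^d$.

(b) $\sum_m\chi_l(\omega^m)\le1$ *and* $\chi_l(\omega)\sum_{m\ne0}\chi_l(\omega^m)\le\delta$.

(c) $\sum_l\chi_l/(\chi_l+\gamma)\le q^d$.

(d) *The function $\Delta=\sum_l\psi_l(1-\chi_l^3)$ satisfies $0\le\Delta\le6q^d\delta$.*

*Proof.* Let $\zeta\in[-\pi,\pi)^d$ have density $\varphi$ with respect to $\mu$. Since $\varphi$ is even,

$$\chi_l(\omega)=P(\omega+\zeta\in Q_l^1),\qquad\psi_l(\omega)=P(\omega+\zeta\in Q_l^3).$$

Let $\phi(x)=\sin(Rx/2)/\{R\sin(x/2)\}$. On $\sigma\le|x|\le\pi$ we have $|\phi(x)|\le\sigma/(2|x|)$, so the integral of $\phi^{2r}$ over this set is at most $2\sigma4^{-r}$. On $|x|\le\sigma/4$ we have $\phi^2\ge8/\pi^2\ge3/4$, so the full integral is at least $(\sigma/2)(3/4)^r$. A union bound over the coordinates gives

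$$P(|\zeta|_\infty\ge\sigma)\le4d\,3^{-r}\le\delta.\tag{12}$$

Each point of the torus lies in exactly $(q-2j)^d$ of the cubes $Q_l^j$. This proves (a).

The translates of $Q_l^0$ by the vectors $2\pi m/s$ partition the torus. The events $\{\omega^m+\zeta\in Q_l^1\}$ are therefore disjoint, which gives the first part of (b). If $\omega^m\notin Q_l^0$, the $m$th event forces $|\zeta|_\infty\ge\sigma$. Thus $\chi_l(\omega)\le\delta$ when $\omega\notin Q_l^0$, and $\sum_{m\ne0}\chi_l(\omega^m)\le\delta$ when $\omega\in Q_l^0$. This completes (b).

For (c), each of the $q^d$ indices with $\omega\in Q_l^0$ contributes at most $1/(1+\gamma)$. For the other indices, $\omega+\zeta\in Q_l^1$ forces $|\zeta|_\infty\ge\sigma$, and at most $q^d$ of these events occur at once. The corresponding $\chi_l(\omega)$ therefore sum to at most $q^d\delta$. Hence the sum in (c) is at most

$$q^d\Big(\frac1{1+\gamma}+\frac\gamma2\Big)\le q^d.$$

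For (d), let $\zeta'$ be an independent copy of $\zeta$. Then

$$\psi_l(1-\chi_l)=P(\omega+\zeta\in Q_l^3,\ \omega+\zeta'\notin Q_l^1).$$

This event forces $\max(|\zeta|_\infty,|\zeta'|_\infty)\ge\sigma$, and it occurs for at most $q^d$ indices at once. So $\sum_l\psi_l(1-\chi_l)\le2q^d\delta$. Finally, $1-\chi_l^3\le3(1-\chi_l)$. □

The next lemma shows that, with the weight $q^{-d}$, dependence between the subbands does not inflate the variance.

**Lemma 3.** $\Gamma\preceq\mathcal J$.

*Proof.* We first show that, for $c\in\mathbb C^L$,

$$s^d\int\chi_l|\hat c|^2dF\le\lambda_+|c|^2.\tag{13}$$

We have $\varphi=|\hat\rho|^2$, where $\hat\rho$ is a multiple of $\prod_j(1+e^{-\mathrm i\omega_j}+\dots+e^{-\mathrm i(R-1)\omega_j})^r$. The array $\rho$ is supported in $\{0,\dots,w\}^d$. For each $\xi$, the function $\hat\rho(\omega-\xi)\hat c(\omega)$ is thus the transform of a vector supported in $D$. Apply (9) to this vector and integrate over $\xi\in Q_l^1$ to obtain

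$$\int\chi_l|\hat c|^2dF\le\lambda_+\int\chi_l|\hat c|^2d\mu.$$

Since $\hat c(\omega^m)=\hat c(\omega)$, Lemma 2(b) gives

$$s^d\int\chi_l|\hat c|^2d\mu=\int\sum_m\chi_l(\omega^m)\,|\hat c(\omega)|^2d\mu\le|c|^2.$$

This proves (13).

Now take arbitrary $c_l\in\mathbb C^L$. The Cauchy–Schwarz inequality and Lemma 2(c) give, pointwise,

$$\Big|\sum_l\chi_l\hat c_l\Big|^2\le q^d\sum_l(\chi_l^2+\gamma\chi_l)|\hat c_l|^2.$$

Multiply by $s^d$, integrate against $F$ and use (13). The result is

$$\Big\|\sum_lH_lc_l\Big\|_K^2\le q^d\sum_lc_l^*S_lc_l.$$

In terms of $V_l=K^{1/2}H_lS_l^{-1/2}$, this says $\|\sum_lV_lV_l^*\|\le q^d$. Also $\|V_l\|\le1$, because $H_l^*KH_l\preceq S_l$. By (10),

$$\frac12\Big\|q^{-d}\sum_lV_lB_lV_l^*\Big\|_F^2\le j_1.$$

In addition, $\frac12\|K^{1/2}AK^{1/2}/\lambda_+^2\|_F^2\le j_0$. We have

$$K^{1/2}WK^{1/2}=(1-t)\,\frac{K^{1/2}AK^{1/2}}{\lambda_+^2}+t\,q^{-d}\sum_lV_lB_lV_l^*.$$

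The squared Frobenius norm is convex and does not increase when we take real parts. Lemma 1 therefore gives $u^T\Gamma u\le(1-t)j_0+tj_1=u^T\mathcal Ju$. □

To bound $\mathcal J$ from below, we reconstruct the interior part of $A$ from the blocks $H_l^*AH_l$. Let $\Pi$ be multiplication by the indicator of $s\mathbb Z^d$, so that $\widehat{\Pi v}(\omega)=s^{-d}\sum_m\hat v(\omega^m)$. Define

$$G_l=s^{d/2}\Pi T_{\chi_l},\qquad G_l'=s^{d/2}\Pi T_{\psi_l}.$$

Both map $\mathbb C^{D^\circ}$ into $\mathbb C^L$. Separating the term $m=0$ gives

$$H_lG_l=T_{\chi_l^2}+U_l,\qquad H_lG_l'=T_{\chi_l\psi_l}+U_l',\tag{14}$$

where the aliasing operators are defined by

$$\widehat{U_lv}(\omega)=\chi_l(\omega)\sum_{m\ne0}\chi_l(\omega^m)\hat v(\omega^m),\qquad\widehat{U_l'v}(\omega)=\chi_l(\omega)\sum_{m\ne0}\psi_l(\omega^m)\hat v(\omega^m).$$

Every operator in (14) enlarges supports by at most $2w$, and so maps $\mathbb C^{D^\circ}$ into $\mathbb C^D$.

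Put $e_l(v)=\int\chi_l|\hat v|^2d\mu$. By Lemma 2(a),

$$e_l(v)\le|v|^2,\qquad\sum_le_l(v)\le q^d|v|^2.\tag{15}$$

**Lemma 4.** *Let $v$ be finitely supported. If $U$ is $U_l$, $U_l'$ or the adjoint of either on $\ell^2(\mathbb Z^d)$, then $|Uv|^2\le\delta e_l(v)$. If $G$ is $G_l$ or $G_l'$, then $|Gv|^2\le e_l(v)$.*

*Proof.* The operator $U_l$ is self-adjoint, and the adjoint of $U_l'$ is obtained by exchanging $\chi_l$ and $\psi_l$. In every case, therefore,

$$|\widehat{Uv}(\omega)|\le\chi_l(\omega)\sum_{m\ne0}\chi_l(\omega^m)|\hat v(\omega^m)|.$$

The Cauchy–Schwarz inequality and Lemma 2(b) give

$$|\widehat{Uv}(\omega)|^2\le\delta\,\chi_l(\omega)\sum_m\chi_l(\omega^m)|\hat v(\omega^m)|^2.$$

Integrate, translate the variable in each term, and use $\sum_m\chi_l(\omega^m)\le1$. This gives the first claim. In the same way,

$$|\widehat{Gv}(\omega)|^2\le s^{-d}\sum_m\chi_l(\omega^m)|\hat v(\omega^m)|^2,$$

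and the right side integrates to $e_l(v)$. □

**Lemma 5.** *We have*

$$(1-6/q)^d\,(u^T\mathcal I^\circ u)^{1/2}\le(1+\epsilon/20)^2\,j_1^{1/2}+(\epsilon/200)\,j_0^{1/2}.$$

*Proof.* Let $K^\circ$ and $A^\circ$ be the principal submatrices of $K$ and $A$ on $D^\circ$. Regard the operators in (14) as matrices from $\mathbb C^{D^\circ}$ to $\mathbb C^D$, and put

$$\tilde A=\sum_l(H_lG_l')^*A\,(H_lG_l).$$

We show first that $\tilde A$ is close to $(q-6)^dA^\circ$, and then that it is controlled by the $B_l$.

*Step 1: accuracy of the reconstruction.* By stationarity, $A$ has entries $a(x-x')$ with $a=\sum_iu_i\,\partial k/\partial\theta_i$. For finitely supported vectors, define

$$\mathbf a(v,v')=\sum_{x,x'}\overline{v(x)}\,a(x-x')\,v'(x').$$

Convolutions commute, and $T_\chi$ is self-adjoint for real $\chi$. Hence $\mathbf a(v,T_\chi v')=\mathbf a(T_\chi v,v')$. For $v,v'\in\mathbb C^{D^\circ}$, Lemma 2(a) now gives

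$$\sum_l\mathbf a(T_{\chi_l\psi_l}v,T_{\chi_l^2}v')=\sum_l\mathbf a(T_{\chi_l^3\psi_l}v,v')=(q-6)^d\,\mathbf a(v,v')-\mathbf a(T_\Delta v,v').$$

The degree of $\Delta$ is at most $4w$, so $T_\Delta v$ is supported in $D$. By Lemma 2(d), the last term is represented by a matrix of Frobenius norm at most $6q^d\delta\|A\|_F$.

Expanding $\tilde A$ by (14) leaves three other sums:

$$\sum_lT_{\chi_l\psi_l}^*AU_l,\qquad\sum_lU_l'^*AT_{\chi_l^2},\qquad\sum_lU_l'^*AU_l.$$

For either family of convolutions $X_l$, both $\|\sum_lX_l^*X_l\|$ and $\|\sum_lX_lX_l^*\|$ are at most $q^d$, by Lemma 2(a). For either family of aliasing operators, both are at most $q^d\delta$, by Lemma 4 and (15). These bounds hold on $\ell^2(\mathbb Z^d)$ and persist under restriction. By (11), the first two sums have Frobenius norm at most $q^d\sqrt\delta\|A\|_F$ each, and the third at most $q^d\delta\|A\|_F$. Altogether,

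$$\|\tilde A-(q-6)^dA^\circ\|_F\le9q^d\sqrt\delta\,\|A\|_F.\tag{16}$$

*Step 2: stability of the reconstruction.* For $v\in\mathbb C^{D^\circ}$, relations (9) and (14) and Lemma 4 give

$$|S_l^{1/2}G_lv|\le\|H_lG_lv\|_K+\sqrt{\gamma\lambda_+}\,|G_lv|\le\|T_{\chi_l^2}v\|_K+2\sqrt{\gamma\lambda_+e_l(v)},\tag{17}$$

where we used $\delta\le\gamma$. The same holds for $G_l'$, with $\chi_l\psi_l$ in place of $\chi_l^2$.

Because $F$ is a nonnegative measure, the pointwise bounds in Lemma 2(a) imply

$$\|T_{\chi_l^2}v\|_K\le\|v\|_K,\qquad\sum_l\|T_{\chi_l\psi_l}v\|_K^2\le q^d\|v\|_K^2.$$

These bounds on the main terms do not involve $\kappa$. For the remainders in (17), we use (15), $|v|^2\le\|v\|_K^2/\lambda_-$ and $2\sqrt{\gamma\kappa}=\epsilon/20$. Put

$$X_l=S_l^{1/2}G_l'(K^\circ)^{-1/2},\qquad Y_l=S_l^{1/2}G_l(K^\circ)^{-1/2}.$$

Then (17), its analogue for $G_l'$, and Minkowski's inequality give

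$$\|Y_l\|\le1+\epsilon/20,\qquad\Big\|\sum_lX_l^*X_l\Big\|^{1/2}\le q^{d/2}(1+\epsilon/20).$$

Since $(K^\circ)^{-1/2}\tilde A(K^\circ)^{-1/2}=\sum_lX_l^*B_lY_l$, inequality (10) yields

$$\|(K^\circ)^{-1/2}\tilde A(K^\circ)^{-1/2}\|_F\le q^d(1+\epsilon/20)^2\sqrt{2j_1}.\tag{18}$$

*Step 3: conclusion.* We have

$$2u^T\mathcal I^\circ u=\|(K^\circ)^{-1/2}A^\circ(K^\circ)^{-1/2}\|_F^2,\qquad K^\circ\succeq\lambda_-I,\qquad\|A\|_F=\lambda_+\sqrt{2j_0}.$$

Combining (16) and (18) and dividing by $\sqrt2\,q^d$ gives

$$(1-6/q)^d(u^T\mathcal I^\circ u)^{1/2}\le(1+\epsilon/20)^2j_1^{1/2}+9\sqrt\delta\,\kappa\,j_0^{1/2}.$$

Finally, $9\sqrt\delta\,\kappa\le7\gamma\kappa=7\epsilon^2/1600\le\epsilon/200$. □

**Proof of Theorem 1**

*Proof.* Put $j=(1-\epsilon/4)j_1+(\epsilon/4)j_0$. The choice of $q$ gives $(1-6/q)^{2d}\ge1-12d/q\ge1-\epsilon/4$. By Lemma 5 and the Cauchy–Schwarz inequality,

$$\Big(1-\frac\epsilon4\Big)u^T\mathcal I^\circ u\le\left\{\frac{(1+\epsilon/20)^4}{1-\epsilon/4}+\frac\epsilon{10^4}\right\}j\le\frac j{1-\epsilon/2}.$$

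The last step uses $(1+\epsilon/20)^4\le(1-\epsilon/5)^{-1}$ and $\frac15+\frac14+10^{-4}<\frac12$. Thus $j\ge(1-\epsilon)u^T\mathcal I^\circ u$.

As in the ACS proof, $u^T\mathcal Iu\le\|A\|_F^2/(2\lambda_-^2)=\kappa^2j_0$. Lemma 1 now gives

$$u^T\mathcal Ju=\tau j+(1-\tau)j_0\ge\tau(1-\epsilon)\,u^T\mathcal I^\circ u+(1-\tau)\kappa^{-2}\,u^T\mathcal Iu.$$

It remains to compare $\mathcal E$ with $\mathcal J$. For $u\ne0$, linear independence gives $j_0>0$. Since $t<1$, the matrix $\mathcal J$ is positive definite. Also $u^T\mathcal Ju=\frac12\operatorname{tr}\{(\operatorname{Re}W)A\}$, so $\operatorname{Re}W\ne0$, and $\Gamma$ is positive definite by Lemma 1. Lemma 3 then gives $\Gamma^{-1}\succeq\mathcal J^{-1}$, and hence $\mathcal E=\mathcal J\Gamma^{-1}\mathcal J\succeq\mathcal J$. □

## C Proofs of the Corollaries

*Proof of Corollary 1.* Let $Z$ be the inclusion of $\mathbb R^{D^\circ}$ in $\mathbb R^D$. The matrix $V=K^{1/2}Z(K^\circ)^{-1/2}$ has orthonormal columns, so $P=VV^T$ is an orthogonal projection of rank $|D^\circ|$. We have $2u^T\mathcal Iu=\|B_u\|_F^2$ and

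$$2u^T\mathcal I^\circ u=\|V^TB_uV\|_F^2=\|PB_uP\|_F^2.\tag{19}$$

Moreover,

$$\|B_u\|_F^2-\|PB_uP\|_F^2\le2\|(I-P)B_u\|_F^2\le2|D\setminus D^\circ|\,\|B_u\|^2\le\frac{2|D\setminus D^\circ|}\nu\|B_u\|_F^2.$$

The claim now follows from Theorem 1. □

*Proof of Corollary 2.* Let $\mathcal I_N$ be the Fisher information of a cube of side $N$. Identity (19) holds for any subset of the sites, so $\mathcal I_N$ is nondecreasing in $N$. In particular, it is nonsingular for all $N\ge N_0$, for some $N_0$. For large $N$ we also have $\|K\|\le N^dk(0)\le\lambda_+$ and $N\ge8qr/\beta$, so Theorem 1 applies.

The sequence $a_N=\log\det\mathcal I_N$, $N\ge N_0$, is nondecreasing. The polynomial bounds and $u^T\mathcal I_Nu\le\|A\|_F^2/(2\lambda_-^2)$ give $a_N=O(\log N)$. Put $m=\lceil2M/\log^2M\rceil$. For large $M$, telescoping gives

$$\sum_{N=M+1}^{2M}(a_N-a_{N-m})\le m\,(a_{2M}-a_{N_0})=O(M/\log M).$$

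The summands are nonnegative. Hence $a_N-a_{N-m}\le1/\sqrt{\log M}$ for all but $O(M/\sqrt{\log M})$ of these sizes.

For any such $N$, the eigenvalues of $\mathcal I_{N-m}^{-1}\mathcal I_N$ are at least 1, and their product is at most $e^{1/\sqrt{\log M}}$. Each of them therefore obeys the same upper bound. Since $8w\le\beta N\le m$, stationarity gives

$$\mathcal I^\circ=\mathcal I_{N-8w}\succeq\mathcal I_{N-m}\succeq\big(1-1/\sqrt{\log M}\big)\,\mathcal I_N.$$

Theorem 1, with $\epsilon\le1/\sqrt{\log M}$, completes the proof. □
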